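# A SHORT CONVERGENCE PROOF FOR LOGISTIC NETWORKS DESIGNED FROM POLYNOMIAL DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

We examine Cozzio-Büeler's method for computing a neural network from an ordinary differential equation that can be brought into polynomial form. Its main theorem asserts that the network reaches any prescribed accuracy within the convergence radius of the solution's Taylor series. We give a short proof for the Modified Logistic Networks, with their original weights and on the whole open interval of convergence. The end points are included if the solution is analytic at both. The proof consists of one power series expansion and one estimate of its tail.

The theorem offers Radial Basis Function Networks as an alternative. With the prescribed weights this alternative is false, and so is the general convergence principle behind the original proof. We give counterexamples, and we recover convergence by a linear change of the units of time and state. This repair applies to any analytic family of approximators whose parameters are determined continuously by the Taylor coefficients.

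# 1. INTRODUCTION

When the differential equations of a process are known, some weights of a neural model can be calculated before any training takes place. In [Cozz95], Cozzio-Büeler does this by making the first $K$ derivatives of a network agree with those of the solution at the initial time. Two architectures are proposed, one with logistic units and one with Gaussian units.

The method is justified by theorem (4.7) of that thesis. For every equation that can be transformed into polynomial form, it promises arbitrary accuracy within the convergence radius, using one or the other architecture with a polynomial preprocessing layer. The proof passes through theorems (4.3) and (4.6) to theorem (4.1), according to which analytic functions converge to the solution whenever they match more and more of its derivatives. That principle is false, because it leaves the remainders uncontrolled. We know of no other proof of theorem (4.7).

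In this paper, we replace the whole chain by a direct argument. The logistic network is a truncation of the expansion

$$x(t)=a_0+\sum_{k\ge1}(\tanh t)^{k-1}\,a_kt,$$

in which each factor $a_kt$ is replaced by an approximation of no larger modulus. Since the Taylor coefficients of $\operatorname{artanh}$ are nonnegative, this expansion converges absolutely throughout the open Taylor interval. It gives the existence of the weights, their polynomial form and the convergence of the network at once. No tables of derivatives and no result of [Cozz95] are needed.

This proves theorem (4.7) at full strength with the logistic networks. The same conclusion cannot be proved for the Gaussian networks as designed, since they already fail for $x'=-1$. For them we prove convergence after a change of units.

Chapter 2 reviews related work. Chapter 3 contains the main proof in sections 3.1 and 3.2, followed by the treatment of the Gaussian networks and an example. Chapter 4 gives our conclusions. Theorem, equation and table numbers beginning with 4 refer to [Cozz95].

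# 2. APPROXIMATION USING KNOWN DERIVATIVES

## 2.1 Networks for Differential Equations

In [Cott90], Cotter introduces Modified Logistic Networks, and in [Kern81], Kerner shows how auxiliary variables bring a wide class of equations into polynomial form. Both ideas are used in [Cozz95], from which we take the design method and the two network formulas. In [Ivan19], Ivanov, Golovkina and Iben also compute weights directly from a differential equation, but their networks are polynomial Taylor maps.

## 2.2 Series in Powers of a Function

Expansions in powers of a given function are known as Bürmann series (see [Whit27], section 7.3). The variable $\tanh$ goes back to Poincaré, who uses it in [Poin82], after a change of time, to expand solutions of differential equations.

The closest work to our argument is [Lipt22]. There, Liptaj obtains the derivative-matching coefficients of $f$ in powers of $g$ from the Taylor series of $f\circ g^{-1}$, and he reduces convergence to that of this series. We use the same device, together with the usual proof of Tannery's theorem (dominated convergence for series). Our contribution is to recognize such a series in the logistic network and to show that it dominates the network on the full Taylor interval.

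## 2.3 Scaling

Polynomials can be obtained from smooth units by making the inner weights small and the outer weights large (see [Pink99]). In [Roln17], Rolnick and Tegmark use this to pass from matching Taylor coefficients to uniform approximation of homogeneous polynomials. In [Dris02], Driscoll and Fornberg study the related limit of flat radial basis functions. Section 3.4 adapts this idea.

# 3. CONVERGENCE OF THE DESIGNED NEURAL NETWORKS

## 3.1 Successive Differentiation

We shift the initial time to $0$. An equation has been *transformed into polynomial form* if each of its unknown functions is a component of the solution of a system

$$y'(t)=P(y(t)),\qquad y(0)=\xi\in\mathbb R^N, \tag{3-1}$$

where $P$ is a real polynomial map. Explicit dependence on time is covered by adding $t$ as a variable. By Cauchy's existence theorem, $y$ is analytic on its interval of existence.

Let $x$ be one component, with Taylor series $\sum_j c_jt^j$ and convergence radius $\rho\in(0,\infty]$. We also write $x$ for the sum of this series in the complex disc $|t|<\rho$.

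The design method assigns to each component an analytic function $\Phi_K(t;a_0,\dots,a_K)$, where $K\ge1$. The vector $\Phi$ of these functions has to satisfy the *design equations*

$$\Phi(0)=\xi,\qquad \Phi^{(j)}(0)=(P\circ\Phi)^{(j-1)}(0),\quad j=1,\dots,K. \tag{3-2}$$

By the chain rule, (3-2) expresses each derivative as a polynomial in the lower ones, and the derivatives of $y$ obey the same recursion. Hence every $c_j$ is a polynomial in $\xi$, and (3-2) holds if and only if each component satisfies

$$\Phi_K(t;a_0,\dots,a_K)=x(t)+O(t^{K+1})\qquad(t\to0). \tag{3-3}$$

Condition (3-3) alone does not imply convergence. Consider the family

$$\Phi_K(t;a_0,\dots,a_K)=\sum_{k=0}^Ka_kt^k+(Kt)^{K+1}.$$

It is analytic, and it meets the triangulation and invertibility conditions (4-10) and (4-11), because its $k$-th derivative at $0$ is $k!\,a_k$ for $k\le K$. For $x'=0$, $x(0)=0$, the design equations give $\Phi_K=(Kt)^{K+1}$, which diverges at every $t\neq0$. This refutes theorem (4.1), so a proof has to use the form of the network.

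## 3.2 Modified Logistic Networks

The network (4-26) is

$$\Phi_K^{MLG}(t)=a_0+\sum_{k=1}^K(\tanh t)^{k-1}\,h_K(a_kt),\qquad h_K(s)=\sum_{i=0}^{\lfloor K/2\rfloor}\frac{(\tanh s)^{2i+1}}{2i+1}. \tag{3-4}$$

For real $s$, the function $h_K(s)$ is a partial sum of the series for $\operatorname{artanh}(\tanh s)=s$, and all terms of this series have the sign of $s$. The remainder $R_K(s)=s-h_K(s)$ therefore satisfies

$$\begin{gathered}R_K(s)=O(s^{K+1})\ \ (s\to0),\qquad |R_K(s)|\le|s|,\\ R_K\to0\ \text{ uniformly on bounded real intervals as }K\to\infty.\end{gathered} \tag{3-5}$$

*Theorem* (3.1): Let $x$ be a component of the solution of the polynomial system (3-1), and let $\rho$ be the convergence radius of its Taylor series.

1) *Solvability*: For every $K$, the design equations determine exactly one network (3-4) for $x$. Each parameter $a_k$ is a polynomial in $\xi$ that depends neither on $K$ nor on $t$.

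2) *Convergence*: For every $0<r<\rho$, these networks converge to $x$ uniformly on $[-r,r]$ as $K\to\infty$.

3) *End points*: If $\rho<\infty$ and $x$ extends analytically to both points $\pm\rho$, the convergence is uniform on $[-\rho,\rho]$. This applies whenever the solution of (3-1) exists on that closed interval.

Proof:

The function $q(t)=(x(t)-x(0))/t$ is holomorphic for $|t|<\rho$. Since $\operatorname{artanh}w=w+w^3/3+\cdots$ has nonnegative coefficients,

$$|\operatorname{artanh}w|\le\operatorname{artanh}|w|\qquad(w\in\mathbb C,\ |w|<1). \tag{3-6}$$

Thus $q(\operatorname{artanh}w)$ is holomorphic for $|w|<\tanh\rho$, where $\tanh\infty=1$. In this disc it has an absolutely convergent expansion

$$q(\operatorname{artanh}w)=\sum_{k\ge1}a_kw^{k-1}, \tag{3-7}$$

which we take as the definition of $a_1,a_2,\dots$. Setting $a_0=x(0)$ and $w=\tanh t$ gives

$$x(t)=a_0+\sum_{k\ge1}(\tanh t)^{k-1}\,a_kt\qquad(-\rho<t<\rho). \tag{3-8}$$

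1) *Solvability*: By (3-5), the network with arbitrary parameters $\alpha_0,\dots,\alpha_K$ equals

$$\alpha_0+\sum_{k=1}^K(\tanh t)^{k-1}\,\alpha_kt+O(t^{K+1}).$$

The function $t(\tanh t)^{k-1}$ has leading term $t^k$. Comparison with (3-8) shows that (3-3) holds exactly if $\alpha_k=a_k$ for all $k\le K$. We have $a_0=c_0$, and by (3-7) every other $a_k$ is a fixed linear combination of $c_1,\dots,c_k$. So each $a_k$ is a polynomial in $\xi$.

2) *Convergence*: We subtract (3-4) from (3-8). For $m\le K$ and $|t|\le r$, the bound $|R_K(s)|\le|s|$ yields

$$\left|x(t)-\Phi_K^{MLG}(t)\right|\le\sum_{k=1}^m|R_K(a_kt)|+r\sum_{k>m}|a_k|(\tanh r)^{k-1}. \tag{3-9}$$

The second sum is the tail of a convergent series, so it is arbitrarily small for large $m$. Once $m$ is fixed, the first sum tends to $0$ uniformly by (3-5).

3) *End points*: For nonreal $w$, the terms $w$ and $w^3/3$ have different arguments, so (3-6) is strict. Hence $\operatorname{artanh}$ maps the closed disc $|w|\le\tanh\rho$ into $\{|t|<\rho\}\cup\{\pm\rho\}$, and $q$ is holomorphic in a neighborhood of this set. The radius of (3-7) therefore exceeds $\tanh\rho$. Then (3-8) also holds at $\pm\rho$, and step 2 applies with $r=\rho$.

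❑

The architecture required by theorem (4.7) can be read off from (3-4). Fix a step $t=\Delta t$. The preprocessing layer computes the polynomials $a_k(\xi)$. Because $\tanh s=1-2/(1+e^{2s})$, the output is $a_0$ plus a linear combination of the functions $(1+e^{2\Delta t\,a_k})^{-j}$, $j\ge0$. After multiplying out, each denominator is $1$ plus a sum of exponentials of linear forms in the $a_k$, which is the definition of a Modified Logistic Unit. The weights of these units and of the output layer depend only on $K$ and $\Delta t$.

With one such network for each unknown function, the proof of theorem (4.7) for the networks (4-26) is complete.

## 3.3 Radial Basis Function Networks

With $u(t)=e^{-1}-e^{-(t-1)^2}$, the network (4-40) is

$$\Phi_K^{RBF}(t)=a_0+\sum_{k=1}^Ku(t)^{k-1}g_K(a_kt),\qquad g_K(s)=\sum_{i=1}^K\frac{b_i\,e^{i-1}}{2^i\,i!}\,u(s)^i. \tag{3-10}$$

The recursion (4-43) sets $b_1=1$ and chooses each later $b_i$ so that $g_i^{(i)}(0)=0$. Since $u(t)=-2t/e+O(t^2)$, we obtain $g_K(s)=-s/e+O(s^{K+1})$ and

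$$\Phi_K^{RBF}(t)=a_0-\frac te\sum_{k=1}^Ka_k\,u(t)^{k-1}+O(t^{K+1}). \tag{3-11}$$

Condition (3-3) is again a triangular linear system with nonzero diagonal. Its unique solution is linear in $c_0,\dots,c_K$, hence polynomial in $\xi$. Convergence, however, can fail at any prescribed positive time.

*Theorem* (3.2): Let $v>0$, and consider $x'=-v$, $x(0)=0$, for which $\rho=\infty$. For every $K$, the network (3-10) given by the design equations has error $2/e$ at the time $t=2/(ev)$.

Proof:

By (3-11), we have $a_1=ev$, and all other parameters vanish. As $g_K(0)=0$, the network reduces to $g_K(evt)$. At the stated time its value is $g_K(2)=0$, because $u(2)=0$. The value of the solution is $-2/e$.

❑

## 3.4 Change of Units

Both counterexamples disappear if the design method is applied in suitable units. For $\lambda>0$, the function $z(\tau)=\lambda^Ky(\tau/\lambda)$ solves the polynomial system

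$$z'=\lambda^{K-1}P(\lambda^{-K}z),\qquad z(0)=\lambda^K\xi. \tag{3-12}$$

We compute the parameters $a=(a_0,\dots,a_K)$ for the component of $z$ that corresponds to $x$, and we return to the original units by

$$\Psi_K(t)=\lambda^{-K}\,\Phi_K(\lambda t;a). \tag{3-13}$$

*Theorem* (3.3): For every $K$, let $\Phi_K(t;a)$ be analytic in $(t,a)$ in a neighborhood of $\{0\}\times\mathbb R^{K+1}$. Suppose that for every real polynomial $p$ of degree at most $K$, there is a unique $a(p)$ with $\Phi_K(t;a(p))=p(t)+O(t^{K+1})$, and that $a(p)$ is continuous in $p$.

Then there are scales $\lambda=\lambda_K\in(0,1]$, depending only on the family $\Phi_K$, with the following property. For every component $x$ of a solution of a polynomial system (3-1), and all sufficiently large $K$,

$$\Big|\Psi_K(t)-\sum_{j=0}^Kc_jt^j\Big|\le\frac{|t|^{K+1}}{K!}\qquad(-K!\le t\le K!). \tag{3-14}$$

In particular, $\Psi_K$ converges to $x$ uniformly on $[-r,r]$ for every $0<r<\rho$.

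Proof:

The polynomials $p$ of degree at most $K$ with coefficients of modulus at most $K!$ form a compact set, and so do their parameters $a(p)$. By Taylor's theorem, there is a constant $C_K\ge1$ such that all these polynomials satisfy

$$|\Phi_K(\tau;a(p))-p(\tau)|\le C_K|\tau|^{K+1}\qquad(|\tau|\le1/C_K). \tag{3-15}$$

We choose $\lambda=1/(K!\,C_K)$. The rescaled component has the Taylor polynomial $p(\tau)=\sum_{j\le K}\lambda^{K-j}c_j\tau^j$. Since $\rho>0$, there is an $M\ge1$ with $|c_j|\le M^{j+1}$ for all $j$. Thus (3-15) applies to $p$ as soon as $M^{K+1}\le K!$. Substituting $\tau=\lambda t$ and dividing by $\lambda^K$ gives (3-14).

❑

The Gaussian networks satisfy these hypotheses by (3-11). The change of units keeps their size and their Gaussian units. Their preprocessing layer stays polynomial, and their remaining weights stay independent of the differential equation. The factor $\lambda^{-K}$ is large, however, and we make no claim about numerical stability.

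## 3.5 Example

The first terms of (3-7) give the parameters of the logistic network for any equation:

$$a_1=c_1,\quad a_2=c_2,\quad a_3=c_3,\quad a_4=c_4+\tfrac13c_2,\quad a_5=c_5+\tfrac23c_3.$$

These values solve the equations whose coefficients are listed in table 4.1 of the thesis.

For $x'=-2tx^2$, $x(0)=1$, the solution is $x(t)=1/(1+t^2)$, and $(a_0,\dots,a_5)=(1,0,-1,0,\tfrac23,0)$. Here $\rho=1$, and the Taylor series diverges at both end points. By theorem (3.1), the logistic networks nevertheless converge uniformly on $[-1,1]$.

# 4. CONCLUSIONS

We have proved that the Modified Logistic Networks of [Cozz95] approximate the solution of every equation in polynomial form throughout its open interval of Taylor convergence. Their parameters are the coefficients of the single series (3-7). The nonnegative coefficients of $\operatorname{artanh}$ supply both facts that are needed: this series has a large enough radius, and it dominates the network term by term.

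Matching derivatives does not guarantee convergence in general, and it does not do so for the Radial Basis Function Networks as originally designed. For these networks, convergence on the same open interval holds after a change of units that is independent of the equation.
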